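\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hub}{hub}

\title{Spectral Convergence Rates for Stochastic\\ Accelerated Gradient Descent under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove rates for generalized stochastic Nesterov acceleration that depend on the whole spectrum of the curvature instead of its largest eigenvalue.
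Mishkin, Pilanci, and Schmidt showed that an update with sufficient expected progress can be accelerated using one exact gradient per iteration.
For SGD with strong growth constant $\rho$ and condition number $\kappa$, their scheme needs $O(\sqrt{\rho\kappa}\log(1/\epsilon))$ iterations.
With the same oracles, we replace $\sqrt{\rho\kappa}$ by
$\cN=1+\min_{\lambda}\{\sum_i\log_+(\lambda_i/\lambda)+\sqrt{\lambda/\mu}\}$,
where the $\lambda_i$ are the eigenvalues of any matrix that bounds the curvature.
The objective need not be quadratic, and the algorithm is not given the matrix.
One can always take $\cN\le1+\sqrt\kappa$.
A matrix of bounded trace gives $\cN=O(\kappa^{1/3})$, and an $O(1/k^3)$ rate without strong convexity.
For every spectrum, $\cN$ is optimal among span methods up to logarithmic factors.
The analysis also permits noisy gradients throughout.
Under strong growth it yields a fully stochastic method that uses $\tilde O(\rho\,\kappa^{1/3}\cN^{2/3})$ stochastic gradients.
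Up to logarithms, this improves on the best known bound, $\rho\sqrt\kappa$, whenever $\cN\ll\kappa^{1/4}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Over-parameterized models often fit every training example exactly, so that the noise in their stochastic gradients vanishes at a solution.
The strong growth condition \cite{polyak,schmidt} quantifies this effect with a constant $\rho\ge1$, and it is enough to make momentum useful.
For an $L$-smooth, $\mu$-strongly convex objective with $\kappa=L/\mu$, Vaswani, Bach, and Schmidt \cite{vsb} showed that a stochastic version of accelerated gradient descent (AGD) needs $O(\rho\sqrt\kappa\log(1/\epsilon))$ stochastic gradients.
Later methods for the same noise model have complexity of the same order \cite{agnes,shang}.

Mishkin, Pilanci, and Schmidt \cite[Theorems 6 and 7]{mps} isolated a more general principle.
Suppose a random update lowers the objective by $\frac\eta2\norm{\nabla f}^2$ in expectation.
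Coupling it to an estimating sequence then gives the rate $(1-\sqrt{\eta\mu})^k$, or $O(1/(\eta k^2))$ for convex functions.
Stochastic gradient descent (SGD) has $\eta=1/(\rho L)$, which leads to the complexity $\sqrt{\rho\kappa}\log(1/\epsilon)$.
As the revised version of their paper explains, this scheme is only semi-stochastic, because its estimating sequence is built from exact gradients.

These results summarize curvature by one number.
In learning problems, however, curvature is often bounded by a covariance matrix with few large eigenvalues.
The conjugate gradient method exploits such spectra on quadratics \cite{axelsson}, but its analysis by polynomials does not extend to other functions.

We show that generic acceleration can exploit the spectrum for all smooth convex functions.
We change the estimating sequence in two ways.
Its linear terms become smoothed hinges, and its minimizer is replaced by the mean of the associated Gibbs distribution.
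The resulting method behaves like AGD in directions of low curvature and like a cutting-plane method in the others, without being told which directions are which.
The two costs add.
If all but $j$ eigenvalues are at most $\lambda$, then $\tilde O(j+\sqrt{\lambda/\mu})$ iterations suffice.

Our main theorem also allows noisy and biased gradients in the estimating sequence.
It contains the complexities of \cite{mps} and \cite{vsb} for strongly convex functions as special cases, up to absolute constants.
It improves both by polynomial factors when the spectrum decays quickly enough.
All bounds count oracle calls, and the proofs are collected in the appendix.

\subsection{Additional Related Work}

Sharper accelerated rates under interpolation are known for least squares \cite{jain,mass}.
Recent work combines gradient-dependent noise with mean-squared smoothness of the samples \cite{longtails}, or with generalized smoothness and heavy tails \cite{lobanov}.
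Kornilov et al.\ \cite{kornilov} study acceleration with deterministic relative errors.
We make no assumption on individual samples beyond unbiasedness and strong growth.

The closest spectral result we know is by Liu et al.\ \cite{liu}.
They obtain the cube-root rate for quadratics of bounded trace, together with lower bounds.
For general convex functions they assume a Lipschitz Hessian and obtain different rates.
Doikov et al.\ \cite{doikov} precondition with leading Hessian eigenvectors.
Gladin et al.\ \cite{gladin} nest a gradient method inside a cutting-plane method when a low-dimensional block of variables is given, so that the two costs multiply.
Bubeck and Lee \cite{politician} combine gradient methods with centers of localization sets, in the tradition of the center-of-gravity method \cite{levin,newman}.
We are not aware of an earlier additive spectral bound for general smooth convex functions, even with exact gradients.

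Several of our tools come from elsewhere.
Prediction with the mean of an exponential-weights distribution, and log-determinant regret bounds for Gaussian priors, are standard in online learning \cite{kakade,hazan,hoeven}.
Shortening a step after its gradient has been seen resembles the momentum damping of Carmon et al.\ \cite{carmon}.
Cutting planes with noisy gradients are studied by Marsden et al.\ \cite{marsden}.
Running an outer method on estimated gradients of the Moreau envelope follows \cite{catalyst,asi}.

\section{Assumptions}\label{sec:assumptions}

Let $f:\R^d\to\R$ be convex and differentiable, with a minimizer $w^*$ and minimum $f^*$.
Write $\norm{\cdot}$ for the Euclidean norm, $\norm{x}_A^2=x^\top Ax$, and
\[
\cD(u,w)=f(u)-f(w)-\ip{\nabla f(w),u-w}.
\]
The function is $\mu$-strongly convex if $\cD(u,w)\ge\frac\mu2\norm{u-w}^2$ for all $u,w$, and $L$-smooth if $\cD(u,w)\le\frac L2\norm{u-w}^2$.
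Stochastic gradients $\nabla f(w,z)$, drawn independently at each call, satisfy \emph{strong growth} if for all $w$,
\begin{equation}\label{eq:sgc}
\E_z\nabla f(w,z)=\nabla f(w),\qquad \E_z\norm{\nabla f(w,z)}^2\le\rho\norm{\nabla f(w)}^2 .
\end{equation}

Our generic scheme uses two oracles.
The first is a random \emph{primal update} $m$ with nonnegative expected progress,
\begin{equation}\label{eq:progress}
P(y):=f(y)-\E f(m(y))\ge0 .
\end{equation}
The second is a \emph{gradient estimator} $\hat g$ whose error is controlled by that progress,
\begin{equation}\label{eq:noise}
\E\norm{\hat g(y)-\nabla f(y)}^2\le\nu P(y),\qquad
\norm{\E\hat g(y)-\nabla f(y)}^2\le\nu_0P(y).
\end{equation}
The oracles may change between iterations, in which case all conditions on them are conditional on the past.
Exact gradients have $\nu=\nu_0=0$.
Section~\ref{sec:special} shows that strong growth implies \eqref{eq:progress} and \eqref{eq:noise}.

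\begin{definition}
A matrix $A\succ0$ is a \emph{smoothness matrix} if $\cD(u,w)\le\frac12\norm{u-w}_A^2$ for all $u,w$.
It is a \emph{progress matrix} if $P(y)\ge\frac12\norm{\nabla f(y)}^2_{A^{-1}}$ for all $y$.
\end{definition}

We need one matrix of either kind.
This adds nothing to the assumptions of \cite{mps}: $L$-smoothness says that $LI$ is a smoothness matrix, and their progress condition with step-sizes at least $\eta$ makes $I/\eta$ a progress matrix.
For twice differentiable $f$, any $A\succ0$ with $\nabla^2f\preceq A$ everywhere is a smoothness matrix.
Strong convexity is always measured in the Euclidean norm, so preconditioning by $A$ need not improve the condition number.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, and let $\log_+=\max\{\log,0\}$.
Our rates are expressed through
\begin{equation}\label{eq:N}
\Psi_A(\lambda)=\sum_{i=1}^d\log_+\frac{\lambda_i}{\lambda},
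\qquad
\cN_A(\gamma)=\min_{\lambda>0}\Big\{\Psi_A(\lambda)+\sqrt{\lambda/\gamma}\Big\}.
\end{equation}

\begin{lemma}\label{lem:spectra}
For every $\gamma>0$:
\begin{enumerate}
\item[(i)] $\cN_A(\gamma)\le j\log(\lambda_1/\lambda_{j+1})+\sqrt{\lambda_{j+1}/\gamma}$ for $0\le j<d$. In particular, $\cN_A(\gamma)\le\sqrt{\lambda_1/\gamma}$.
\item[(ii)] If $\lambda_i\le\bar L\,i^{-s}$ for all $i$ and some $s>0$, then $\cN_A(\gamma)\le(s+1)(\bar L/\gamma)^{1/(2+s)}$. In particular, $\cN_A(\gamma)\le2(\tr A/\gamma)^{1/3}$.
\item[(iii)] $\cN_{A+\gamma I}(\gamma)\le1+\cN_A(\gamma)$.
\end{enumerate}
\end{lemma}

A random point $w$ is an \emph{$(\epsilon,p)$-solution} if there is an event $G$ with $\Prob(G)\ge1-p$ and $\E[(f(w)-f^*)\one_G]\le\epsilon$.
By Markov's inequality, a $(p\epsilon,p)$-solution satisfies $f(w)-f^*\le\epsilon$ with probability at least $1-2p$.
The notation $\tilde O$ treats $p$ as fixed and hides logarithms of the condition number and of the relative accuracy.
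It hides no dependence on $d$.

\section{Convergence of Stochastic AGD with Gibbs Means}\label{sec:convergence}

Let $\hub(t)=t^2/2$ for $|t|\le1$ and $\hub(t)=|t|-1/2$ otherwise, and define the smoothed hinge
\[
h(t)=t+\hub(t).
\]
This function is convex, with $h(0)=0$ and $h\ge-1/2$.
Its derivative is $1$-Lipschitz and takes values in $[0,2]$.

The method runs in phases.
A phase takes points $w_0,v_0$, a length $T$, a curvature $\gamma>0$, and a clipping level $b>0$.
Set
\[
a=2^{-17},\qquad \alpha=\frac{32}{T},\qquad \tau=\frac{8\alpha b}{a},\qquad \phi_0(x)=\frac\gamma2\norm{x-v_0}^2 .
\]
For $k=0,\dots,T-1$, compute
\begin{equation}\label{eq:scheme}
\begin{aligned}
v_k&=\frac{\int x\,e^{-\phi_k(x)/\tau}\,dx}{\int e^{-\phi_k(x)/\tau}\,dx},
\qquad y_k=w_k+\alpha(v_k-w_k),\\
\hat M_k&=\ip{\hat g_k',v_k-w_k},\qquad
\theta_k=\frac{b}{\max\{b,|\hat M_k|\}},\qquad
c_k=\frac{\theta_k\hat M_k}{b},\qquad
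\beta_k=\frac{\theta_k(2-c_k)}{4},\\
w_{k+1}&=(1-\beta_k)w_k+\beta_kx_k,\\
\phi_{k+1}(x)&=\phi_k(x)+8\alpha b\;h\Big(\frac{\theta_k\ip{\hat g_k,x-v_k}}{16b}\Big).
\end{aligned}
\end{equation}
Here $x_k=m(y_k)$, and $\hat g_k,\hat g_k'$ are two draws of $\hat g(y_k)$.
Given the past, $\hat g_k'$ is independent of $(\hat g_k,x_k)$.
The phase returns $\bar w=\frac1T\sum_{k<T}w_k$.

With exact gradients, an iteration uses one gradient and one primal update, as in \cite{mps}.
It uses neither function values nor the matrix $A$.
Computing $v_k$ requires no oracle calls.
It amounts to integrating an explicit log-concave density over the span of $\hat g_0,\dots,\hat g_{k-1}$, and we assume this is done exactly.
If $h$ were linear, $v_k$ would be the minimizer of $\phi_k$, as in Nesterov's estimating sequences \cite{nesterov}.

Our first lemma says that the estimating function cannot become very negative.
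The sum of squared gradient norms in the classical bound is replaced by a log-determinant.

\begin{lemma}\label{lem:regret}
For every $n\le T$ and $x\in\R^d$,
\[
\frac\gamma2\norm{x-v_n}^2\le\phi_n(x)+\frac\tau2\log\det\Big(I+\frac{\alpha}{32b\gamma}\sum_{k<n}\theta_k^2\hat g_k\hat g_k^\top\Big).
\]
\end{lemma}

Next we show that $f(w_k)+\phi_k(w^*)$ decreases, up to noise terms.
Let $\E_k$ denote expectation conditional on everything before the oracle calls at $y_k$.
Write $g_k=\nabla f(y_k)$, $\delta_k=f(w_k)-f^*$, $P_k=P(y_k)$, and $\bar\theta_k=\E_k\theta_k$.
Define the nonnegative quantities
\begin{equation}\label{eq:slack}
\begin{gathered}
D_k=\cD(w_k,y_k),\qquad
Y_k=(1-\beta_k)f(w_k)+\beta_kf(x_k)-f(w_{k+1}),\\
X_k=\beta_k(D_k+P_k)+Y_k .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:step}
If $\alpha\le1/4$, then on the event $\delta_k\le b/2$,
\begin{multline*}
\E_k[\delta_{k+1}+\phi_{k+1}(w^*)]
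\le\delta_k+\phi_k(w^*)-\frac\alpha4\delta_k-\frac12\E_kX_k\\
+\bar\theta_k\Big[\frac{\alpha\nu P_k}{b}\Big(3\norm{v_k-w_k}^2+\frac{\norm{v_k-w^*}^2}{64}\Big)
+\alpha\sqrt{\nu_0P_k}\,\norm{v_k-w^*}\Big].
\end{multline*}
\end{lemma}

The gain $\alpha\delta_k/4$ is not multiplied by the damping factor $\theta_k$.
This is the purpose of the factor $2-c_k$ in $\beta_k$.
When the momentum direction is steeply downhill, the objective falls by more than $\phi_k(w^*)$ rises.
When it is steeply uphill, $\phi_k(w^*)$ falls by more than the objective rises.

The slack $X_k$ pays for the log-determinant, except for a logarithmic charge for each large eigenvalue and, for smoothness matrices, a small charge per iteration.

\begin{lemma}\label{lem:logdet}
For all $\lambda,q>0$ and $n\le T$,
\[
\log\det\Big(I+q\sum_{k<n}\theta_k^2g_kg_k^\top\Big)\le\Lambda+q\ell\Big(\delta_0+\sum_{k<n}X_k\Big).
\]
For a progress matrix $A$, this holds with $\Lambda=\Psi_A(\lambda)$ and $\ell=8\lambda$.
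For a smoothness matrix $A$, it holds with $\Lambda=2\Psi_A(\lambda)+2T\sigma$ and $\ell=16\lambda/\sigma^2$, for any $\sigma\in(0,1]$.
\end{lemma}

To treat both kinds of matrix together, fix $\lambda>0$ and set
\begin{equation}\label{eq:r}
r=\begin{cases}
\Psi_A(\lambda)&\text{if $A$ is a progress matrix},\\
\Psi_A(\lambda)+\sqrt{\lambda/\gamma}&\text{if $A$ is a smoothness matrix}.
\end{cases}
\end{equation}
The three lemmas combine to show that one phase halves the error.

\begin{proposition}\label{prop:phase}
There is an absolute constant $C$ with the following property.
Assume \eqref{eq:progress} and \eqref{eq:noise}, and that either $\nu=\nu_0=0$ or $f$ is $\gamma$-strongly convex.
Let $K\ge4$, $\Delta>0$, and
\begin{equation}\label{eq:T}
T\ge C\Big(1+Kr+\sqrt{\frac{\lambda+(1+Kr)\nu}{\gamma}}+\frac{K\nu_0}{\gamma}\Big),
\qquad b=K\Delta\Big(2+\frac{770\alpha\nu}{\gamma}\Big).
\end{equation}
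Let $G$ be an event determined before the phase, with $\E[\delta_0\one_G]\le\Delta$ and $\E[\frac\gamma2\norm{v_0-w^*}^2\one_G]\le\Delta$.
Then there is an event $G'\subseteq G$, determined by the end of the phase, such that
\[
\Prob(G\setminus G')\le4/K,\qquad \E[(f(\bar w)-f^*)\one_{G'}]\le\Delta/2 .
\]
If the inputs and oracles are deterministic and $G$ is the whole sample space, then $G'=G$.
\end{proposition}

Repeating phases gives our two main results.
The parameters of each phase are listed in the proofs.

\begin{theorem}\label{thm:sc}
Let $f$ be $\mu$-strongly convex with $\mu>0$, assume \eqref{eq:progress} and \eqref{eq:noise}, and let $A$ be a smoothness matrix or a progress matrix.
Let $\Delta$ bound the initial optimality gap, $\epsilon\le\Delta/2$, and $p\in(0,1)$.
Set $J=\lceil\log_2(\Delta/\epsilon)\rceil$ and $K=4J/p$.
For any $\lambda>0$, with $r$ given by \eqref{eq:r} at $\gamma=\mu$, $J$ phases of \eqref{eq:scheme} return an $(\epsilon,p)$-solution in
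\begin{equation}\label{eq:main}
O\bigg(\Big[1+Kr+\sqrt{\frac{\lambda+(1+Kr)\nu}{\mu}}+\frac{K\nu_0}{\mu}\Big]\log\frac\Delta\epsilon\bigg)
\end{equation}
iterations.
With exact gradients, the best $\lambda$ makes this $\tilde O(1+\cN_A(\mu))$.
If $m$ is also deterministic, one may take $K=4$, and the output satisfies $f(w)-f^*\le\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:cvx}
Let $f$ be convex, assume \eqref{eq:progress}, and use exact gradients.
Let $A,\Delta,\epsilon,p$ be as above, and let $R$ bound the initial distance to $w^*$.
Then repeated phases of \eqref{eq:scheme} return an $(\epsilon,p)$-solution in
\[
O\Big(\log\frac\Delta\epsilon+\frac1p\sum_{i\ge1}i^2\,\cN_A\big(2^i\epsilon/R^2\big)\Big)
\]
iterations.
If $\lambda_i\le\bar Li^{-s}$, the sum is at most $C_s(\bar LR^2/\epsilon)^{1/(2+s)}$, where $C_s$ depends only on $s$.
If $m$ is deterministic, the factor $1/p$ can be dropped and the output satisfies $f(w)-f^*\le\epsilon$.
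\end{theorem}

\subsection{Specializations}\label{sec:special}

Consider first the setting of \cite{mps}, where gradients are exact and $A=I/\eta$ is a progress matrix.
The choice $\lambda=1/\eta$ gives $r=0$.
Then \eqref{eq:main} is their complexity $O((1+1/\sqrt{\eta\mu})\log(\Delta/\epsilon))$, however small $p$ is.
Every smoothness matrix gives a further bound for the same oracles.
Since $m(y)=y$ satisfies \eqref{eq:progress}, this bound does not even need a primal update.

\begin{corollary}\label{cor:exact}
If $f$ is $\mu$-strongly convex with smoothness matrix $A$, then $O((1+\cN_A(\mu))\log(\Delta/\epsilon))$ exact gradients suffice to find $w$ with $f(w)-f^*\le\epsilon$.
The method is deterministic, and it needs only $\mu$, $\Delta$, and the bound on $\cN_A(\mu)$.
\end{corollary}

Now we remove the exact gradients.
Let $\hat g(y)$ be the average of $B$ stochastic gradients, and let $m$ be a mini-batch SGD step.

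\begin{corollary}\label{cor:batch}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and assume strong growth.
Let $A$ be a smoothness matrix and $\cN=1+\cN_A(\mu)$.
With $B=1$, the method finds an $(\epsilon,p)$-solution in $O(\rho\sqrt\kappa\log(\Delta/\epsilon))$ iterations, for every $p$.
With $B\ge\rho$, it does so in
\[
\tilde O\Big(\cN+\sqrt{\cN\rho\kappa/B}\Big)
\]
iterations.
\end{corollary}

The iteration bound of \cite{vsb} stops improving at $B\approx\rho$, where it is $\tilde O(\sqrt\kappa)$.
Ours falls below this level once $B\gg\rho\cN$, and it keeps falling until it reaches $\cN$.

Larger batches alone do not reduce the total number of samples.
A better use of $\tilde O(\rho n)$ samples is to estimate a gradient of the Moreau envelope
\[
F(y)=\min_u\Big\{f(u)+\frac{1}{2t}\norm{u-y}^2\Big\},\qquad t=\frac{n^2}{L}.
\]
This gives the relative accuracy of a batch of size $\rho n$, and it also lowers the smoothness constant from $L$ to $L/n^2$.

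\begin{lemma}\label{lem:moreau}
Let $f$ be convex and $L$-smooth, and assume strong growth.
For any $n\ge1$ and any $y$, $O(\rho n\log(2n))$ stochastic gradients suffice to compute $\hat g$ with
$\E\norm{\hat g-\nabla F(y)}^2\le\frac1{2n}\norm{\nabla F(y)}^2$.
\end{lemma}

This estimator is biased, which Theorem~\ref{thm:sc} permits.
Applying the theorem to $F$ gives our fully stochastic complexity.

\begin{corollary}\label{cor:samples}
Under the assumptions of Corollary~\ref{cor:batch}, an $(\epsilon,p)$-solution can be found with
\[
O\Big(\frac{\rho\,\kappa^{1/3}\cN^{2/3}}{p}\,\log^3\frac{\kappa\Delta}{\epsilon}\Big)
\]
stochastic gradients and no other access to $f$.
\end{corollary}

\section{Comparison to Existing Rates}\label{sec:comparison}

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
Setting & MPS \cite{mps} & AGD \cite{nesterov,vsb} & Ours & Ours, decay $i^{-s}$\\
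\midrule
Semi-stochastic, $\mu>0$ & $\sqrt{\rho\kappa}$ & $\sqrt\kappa$ & $\cN$ & $\kappa^{1/(2+s)}$\\[3pt]
Semi-stochastic, $\mu=0$ & $\sqrt{\rho LR^2/\epsilon}$ & $\sqrt{LR^2/\epsilon}$ & Theorem~\ref{thm:cvx} & $(LR^2/\epsilon)^{1/(2+s)}$\\[3pt]
Fully stochastic, $\mu>0$ & N/A & $\rho\sqrt\kappa$ & $\rho\kappa^{1/3}\cN^{2/3}$ & $\rho\kappa^{(s+4)/(3s+6)}$\\
\bottomrule
\end{tabular}
\caption{Oracle complexities under strong growth, omitting logarithmic factors.
The last column assumes a smoothness matrix with $\lambda_i\le\mu+Li^{-s}$.
In the last row, our scheme also attains $\rho\sqrt\kappa$ by Corollary~\ref{cor:batch}, so the smaller bound applies.}
\label{tab:rates}
\end{table}

Table~\ref{tab:rates} summarizes the rates.
When exact gradients are available, the fair baselines include deterministic AGD and cutting-plane methods, which together give $\tilde O(\min\{\sqrt\kappa,d\})$.
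For $A=LI$, these are the choices $\lambda=L$ and $\lambda=\mu$ in \eqref{eq:N}.
When the spectrum decays, intermediate values of $\lambda$ can be polynomially better than both.

\begin{example}[Linear models]\label{ex:linear}
Let $f(w)=\E_{x,y}\,\varphi(x^\top w,y)$, where $\varphi(\cdot,y)$ is convex and $1$-smooth, $\norm{x}^2\le L_{\max}$, and $\E[xx^\top]\succ0$.
If $f$ is $\mu$-strongly convex, then $O((L_{\max}/\mu)^{1/3}\log(\Delta/\epsilon))$ exact gradients suffice.
Without strong convexity, $O(\log(\Delta/\epsilon)+(L_{\max}R^2/\epsilon)^{1/3})$ suffice.
\end{example}

This covers the squared hinge and Huber losses, whose second derivatives are discontinuous.
When $L_{\max}=O(L)$, the exponent of the condition number falls from $1/2$ to $1/3$.
The next example uses no exact gradients.

\begin{example}[Fast spectral decay]\label{ex:decay}
Under the assumptions of Corollary~\ref{cor:batch}, suppose $\lambda_i\le\mu+Li^{-s}$, in any dimension.
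Then $\tilde O(\rho\kappa^{(s+4)/(3s+6)})$ stochastic gradients suffice, and the exponent is below $1/2$ for every fixed $s>2$.
If $\lambda_i\le\mu+Le^{-i}$, then $\tilde O(\rho\kappa^{1/3})$ suffice.
\end{example}

Finally, Nesterov's chain construction \cite{nesterov}, placed in the leading eigenspace, shows that the semi-stochastic bound is nearly tight for each spectrum.
A \emph{span method} starts at $0$, and its queries and output lie in the span of the earlier oracle answers.
Scheme \eqref{eq:scheme} started at $0$ is such a method.

\begin{proposition}\label{prop:lower}
Let $A\succeq\mu I$ and $r_*=\max\{j\le d:\lambda_j\ge\mu j^2\}$.
Then $\cN_A(\mu)\le r_*(2+\log(\lambda_1/\mu))$.
If $r_*\ge8$, there are a $\mu$-strongly convex quadratic $f$ and an update $m$ for which $A$ is both a smoothness matrix and a progress matrix, and the following holds.
Every span method that makes at most $r_*/8-1$ calls to $\nabla f$ and $m$ returns $w$ with
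$f(w)-f^*\ge\frac2{r_*}(f(0)-f^*)$.
\end{proposition}

\section{Conclusion}

We extended generic acceleration so that its complexity reflects the full spectrum of the curvature.
With the oracles of \cite{mps}, the resulting rate for strongly convex functions is optimal among span methods up to logarithms.
With stochastic gradients alone, it improves on $\rho\sqrt\kappa$ when the spectrum decays quickly.

The results have limits.
They give no improvement for flat spectra in high dimension, and they do not give a fully stochastic $\sqrt{\rho\kappa}$ bound.
Our stochastic guarantees exclude an event of probability $p$, whereas those of \cite{mps,vsb} hold in expectation.
The absolute constants are very large, and we have not analyzed the cost of approximating the Gibbs mean.
We also do not claim that Corollary~\ref{cor:samples} is optimal.
A cheap substitute for the Gibbs mean, and the best fully stochastic complexity for a given spectrum, are natural next questions.

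\appendix

\section{Assumptions: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spectra}]
For (i), take $\lambda=\lambda_{j+1}$.
For (ii), comparison with an integral gives
\[
\Psi_A(\lambda)\le\int_0^\infty\log_+\big(\bar Lt^{-s}/\lambda\big)\,dt=s(\bar L/\lambda)^{1/s}.
\]
Take $\lambda=\gamma n^2$ with $n=(\bar L/\gamma)^{1/(2+s)}$, so that $(\bar L/\lambda)^{1/s}=\sqrt{\lambda/\gamma}=n$.
The trace bound follows from $\lambda_i\le\tr A/i$.
For (iii), use $\Psi_{A+\gamma I}(\lambda+\gamma)\le\Psi_A(\lambda)$ and $\sqrt{(\lambda+\gamma)/\gamma}\le1+\sqrt{\lambda/\gamma}$.
\end{proof}

We also record a standard inequality.
If $A$ is a smoothness matrix of the convex function $f$, then
\begin{equation}\label{eq:coco}
\norm{\nabla f(u)-\nabla f(w)}^2_{A^{-1}}\le2\,\cD(u,w)\qquad\text{for all }u,w.
\end{equation}
This is \cite[Theorem 2.1.5]{nesterov} applied to the $1$-smooth convex function $x\mapsto f(A^{-1/2}x)$.

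\section{Convergence of Stochastic AGD with Gibbs Means: Proofs}

We use two published facts about log-concave distributions.
\begin{enumerate}
\item[(F1)] Linear images of log-concave distributions are log-concave. A log-concave density on $\R$ with mean $0$ and variance $1$ is bounded by $1$ \cite[Section 5]{lv}.
\item[(F2)] If $U$ is $c$-strongly convex, the density proportional to $e^{-U}$ has covariance at most $I/c$ \cite{bl}.
\end{enumerate}

\begin{lemma}\label{lem:mass}
If $W$ is a real log-concave random variable with mean zero, then $\E e^{-ah(W)}\le1$ for $a=2^{-17}$.
\end{lemma}

\begin{proof}
Let $u=\E|W|$, which we may assume is positive.
A variable whose density is at most $1$ has first absolute moment at least $\int_0^{1/2}(1-2t)\,dt=1/4$.
So (F1) gives $\E W^2\le16u^2$.

Suppose $u\le2^{10}$.
By Jensen's inequality, $\E h(W)=\E\hub(|W|)\ge\hub(u)\ge2^{-11}u^2$.
Since $e^{-t}\le1-t+t^2$ for $t\ge-1$ and $|h(W)|\le2|W|$,
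\[
\E e^{-ah(W)}\le1-2^{-11}au^2+64a^2u^2=1 .
\]

Suppose $u>2^{10}$.
By Cauchy--Schwarz,
\[
u/2=\E\max\{W,0\}\le u/4+4u\sqrt{\Prob(W\ge u/4)},
\]
so $\Prob(W\ge u/4)\ge2^{-8}$.
On this event $h(W)\ge W\ge256$, and $h\ge-1/2$ everywhere.
Using $1-e^{-256a}\ge128a$, we obtain
\[
\E e^{-ah(W)}\le e^{a/2}\big(1-2^{-8}(1-e^{-256a})\big)\le e^{a/2}(1-a/2)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $Z_k=\int e^{-\phi_k/\tau}$, and let $\pi_k$ be the density $e^{-\phi_k/\tau}/Z_k$.
It is log-concave with mean $v_k$.
Since $8\alpha b/\tau=a$, (F1) and Lemma~\ref{lem:mass} give
\[
\frac{Z_{k+1}}{Z_k}=\E_{u\sim\pi_k}\exp\Big(-a\,h\Big(\frac{\theta_k\ip{\hat g_k,u-v_k}}{16b}\Big)\Big)\le1 .
\]
Hence $Z_n\le Z_0=(2\pi\tau/\gamma)^{d/2}$.

For $s\in\R^d$, define $\mathcal I(s)=\int\exp\big((\ip{s,u-v_n}-\phi_n(u))/\tau\big)\,du$.
The gradient of $\log\mathcal I$ vanishes at $0$.
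Its Hessian is $\tau^{-2}$ times the covariance of a density with a $(\gamma/\tau)$-strongly convex potential.
By (F2), this Hessian is at most $I/(\gamma\tau)$, so
\begin{equation}\label{eq:upperI}
\mathcal I(s)\le(2\pi\tau/\gamma)^{d/2}\exp\big(\norm s^2/(2\gamma\tau)\big).
\end{equation}

For a lower bound, set $\Gamma=\gamma I+\frac{\alpha}{32b}\sum_{k<n}\theta_k^2\hat g_k\hat g_k^\top$.
Because $h'$ is $1$-Lipschitz,
$\phi_n(x+u)\le\phi_n(x)+\ip{\nabla\phi_n(x),u}+\frac12\norm u_\Gamma^2$.
Adding a linear term to the exponent of a centered Gaussian integral cannot decrease it.
Therefore
\[
\mathcal I(s)\ge\exp\big((\ip{s,x-v_n}-\phi_n(x))/\tau\big)\,(2\pi\tau)^{d/2}(\det\Gamma)^{-1/2}.
\]
Comparison with \eqref{eq:upperI} gives
$\ip{s,x-v_n}-\norm s^2/(2\gamma)\le\phi_n(x)+\frac\tau2\log\det(\Gamma/\gamma)$.
Take $s=\gamma(x-v_n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
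We drop the index $k$ and write
\[
M=\ip{g,v-w},\qquad \zeta=\hat M-M,\qquad \omega=\theta|\zeta|/b,\qquad \psi=\min\{\omega,\omega^2\}.
\]
By construction, $|c|\le1$, $\theta/4\le\beta\le3\theta/4$, and $\theta M=bc-\theta\zeta$.
Moreover, either $\theta=1$ or $|c|=1$.

\emph{Step 1: the objective.}
Since $D=f(w)-f(y)+\alpha M$, we have the identity
\[
\delta_{k+1}-\delta=\alpha\beta M-\beta D-\beta\big(f(y)-f(x_k)\big)-Y .
\]
The variables $\beta$ and $x_k$ are conditionally independent, so
\begin{equation}\label{eq:primal}
\E_k\delta_{k+1}-\delta=\E_k[\alpha\beta M]-\E_kX .
\end{equation}
The product $|c|\omega$ is at most $\omega$ and also at most $c^2/4+\omega^2$.
Hence it is at most $c^2/4+\psi$, and
\begin{equation}\label{eq:betaM}
2\beta M=\theta M-\frac c2(bc-\theta\zeta)\le\theta M-\frac38bc^2+\frac12b\psi .
\end{equation}

\emph{Step 2: the estimating function.}
We use $h(t+t')\le h(t)+h'(t)t'+t'^2/2$ and $0\le h'\le2$.
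Since $\hat g$ is conditionally independent of $\hat g'$, \eqref{eq:noise} gives
\begin{multline}\label{eq:dual}
\E_k[\phi_{k+1}(w^*)-\phi_k(w^*)\mid\hat g']
\le8\alpha b\,h\Big(\frac{\theta\ip{g,w^*-v}}{16b}\Big)\\
+\alpha\theta\sqrt{\nu_0P}\,\norm{v-w^*}+\frac{\alpha\theta^2\nu P}{64b}\norm{v-w^*}^2 .
\end{multline}
Let $M_0=(1-\alpha)M+f(y)-f^*=M+\delta-D$.
Convexity gives $\ip{g,v-w^*}\ge M_0$.
The two expressions for $M_0$ show that $|M_0|\le|M|+\delta$, so $\theta|M_0|\le b|c|+\theta\delta+b\omega$.
Convexity of $\hub$ gives
\[
\hub(t+t')\le\tfrac12\hub(2t)+\tfrac12\hub(2t')\le t^2+\min\{|t'|,t'^2\}.
\]
Apply this with $t=(b|c|+\theta\delta)/(16b)$ and $t'=\omega/16$.
As $h$ is nondecreasing,
\begin{equation}\label{eq:hinge}
\begin{aligned}
16b\,h\Big(\frac{\theta\ip{g,w^*-v}}{16b}\Big)
&\le-\theta M_0+16b\hub\Big(\frac{\theta|M_0|}{16b}\Big)\\
&\le-\theta(M+\delta-D)+\frac{bc^2}{8}+\frac{\theta^2\delta^2}{8b}+b\psi .
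\end{aligned}
\end{equation}

\emph{Step 3: cancellation.}
Add \eqref{eq:betaM} and \eqref{eq:hinge}, and use $\theta^2\delta^2/(8b)\le\theta\delta/16$.
The sum of the right-hand sides is at most
\[
-\frac{15}{16}\theta\delta-\frac{bc^2}{4}+\theta D+\frac32b\psi\le-\frac\delta2+\theta D+\frac32b\psi .
\]
The last inequality is clear if $\theta=1$.
Otherwise $|c|=1$, and it follows from $b/4\ge\delta/2$.
Multiply by $\alpha/2$ and note that $\alpha\theta D/2\le\theta D/8\le X/2$.
This gives
\begin{equation}\label{eq:cancel}
\alpha\beta M+8\alpha b\,h\Big(\frac{\theta\ip{g,w^*-v}}{16b}\Big)\le-\frac\alpha4\delta+\frac X2+\frac34\alpha b\psi .
\end{equation}

\emph{Step 4: noise in the damping factor.}
Let $s^2=\E_k\zeta^2/b^2$, so that $s^2\le\nu P\norm{v-w}^2/b^2$.
Since $\theta\ge b/(b+|M|+|\zeta|)$, Jensen's inequality gives
\[
\bar\theta\ge(1+|M|/b+s)^{-1}.
\]
We claim that $(|M|/b)\psi\le2\zeta^2/b^2$.
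If $|\zeta|\ge|M|/2$, this follows from $\psi\le|\zeta|/b$.
Otherwise $|\hat M|>|M|/2$, so $\theta\le2b/|M|$, and it follows from $\psi\le\theta\zeta^2/b^2$.
We also have $\E_k\psi\le\min\{s,s^2\}$.
Together these bounds give $(1+|M|/b+s)\E_k\psi\le4s^2$, and hence
\[
\E_k\psi\le4\bar\theta\nu P\norm{v-w}^2/b^2 .
\]
Combining this with \eqref{eq:primal}, \eqref{eq:dual}, \eqref{eq:cancel}, and $\theta^2\le\theta$ proves the lemma.
\end{proof}

For positive semidefinite $S$, write $\mathcal L(S)=\log\det(I+S)$.
This function is monotone in the semidefinite order, is subadditive, and satisfies $\mathcal L(S)\le\tr S$.
We need two more properties.

\begin{lemma}\label{lem:matrix}
(i) For $S\succeq0$ and $\lambda>0$, $\mathcal L(S)\le\Psi_A(\lambda)+\lambda\tr(A^{-1}S)$.

(ii) Given vectors $u_0,\dots,u_{n-1}$, let $d_0=u_0$ and $d_k=u_k-u_{k-1}$. For $q>0$ and $\sigma\in(0,1]$,
\[
\mathcal L\Big(q\sum_{k<n}u_ku_k^\top\Big)\le2n\sigma+\mathcal L\Big(\frac{q}{\sigma^2}\sum_{k<n}d_kd_k^\top\Big).
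\]
\end{lemma}

\begin{proof}
(i) Let $W$ have the eigenvectors of $A$ and the eigenvalues $\min\{1,\lambda/\lambda_i\}$.
Then $W\preceq I$, $W\preceq\lambda A^{-1}$, and $\log\det W=-\Psi_A(\lambda)$.
Therefore
\[
\mathcal L(S)-\Psi_A(\lambda)=\log\det(W+W^{1/2}SW^{1/2})\le\tr(WS)\le\lambda\tr(A^{-1}S).
\]

(ii) By rescaling, assume $q=1$.
Let $U$ and $E$ have the columns $u_k$ and $d_k$.
Then $E=UQ$, where $Q$ has ones on the diagonal and $-1$ directly above it, so $\det Q=1$.
With $H=Q^\top Q+\sigma^2I\succeq\sigma^2I$,
\begin{align*}
\det(I+UU^\top)=\det(Q^\top Q+E^\top E)
&\le\det H\,\det(I+EH^{-1}E^\top)\\
&\le\det H\,\det(I+\sigma^{-2}EE^\top).
\end{align*}
The matrix $H$ is tridiagonal and positive definite.
Its pivots are $p_1=1+\sigma^2$ and $p_{k+1}=2+\sigma^2-1/p_k$.
If $0<p_k\le1+2\sigma$, then $p_{k+1}\le1+\sigma^2+2\sigma/(1+2\sigma)\le1+2\sigma$.
By induction, $\det H\le(1+2\sigma)^n\le e^{2n\sigma}$.
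\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logdet}]
Recall that $\theta_k^2\le4\beta_k$.
For a progress matrix, $\theta_k^2\norm{g_k}^2_{A^{-1}}\le8\beta_kP_k\le8X_k$, and Lemma~\ref{lem:matrix}(i) gives the claim.

For a smoothness matrix, let $u_k=\nabla f(w_k)$, define $d_k$ as in Lemma~\ref{lem:matrix}(ii), and let $e_k=\theta_k(g_k-u_k)$.
Since $\beta_k\le3/4$,
\[
Y_k=(1-\beta_k)\cD(w_k,w_{k+1})+\beta_k\cD(x_k,w_{k+1})\ge\tfrac14\cD(w_k,w_{k+1}).
\]
Thus \eqref{eq:coco} gives
\[
\norm{d_0}^2_{A^{-1}}\le2\delta_0,\qquad
\norm{d_{k+1}}^2_{A^{-1}}\le8Y_k,\qquad
\norm{e_k}^2_{A^{-1}}\le8\beta_kD_k .
\]
Also $\theta_k^2g_kg_k^\top\preceq2u_ku_k^\top+2e_ke_k^\top$.
By subadditivity and both parts of Lemma~\ref{lem:matrix},
\begin{align*}
\mathcal L\Big(q\sum_{k<n}\theta_k^2g_kg_k^\top\Big)
&\le2n\sigma+2\Psi_A(\lambda)+2q\lambda\sum_{k<n}\Big(\frac{\norm{d_k}^2_{A^{-1}}}{\sigma^2}+\norm{e_k}^2_{A^{-1}}\Big)\\
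&\le2T\sigma+2\Psi_A(\lambda)+\frac{16q\lambda}{\sigma^2}\Big(\delta_0+\sum_{k<n}X_k\Big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
\emph{Step 1: constants.}
Set $q=\alpha/(16b\gamma)$ and $\chi=\tau q/2=\alpha^2/(4a\gamma)$.
Take $\Lambda$ and $\ell$ from Lemma~\ref{lem:logdet}.
For a progress matrix, $\Lambda=r$ and $\chi\ell=2\alpha^2\lambda/(a\gamma)$.
For a smoothness matrix, choose $\sigma=4\alpha\sqrt{\lambda/(a\gamma)}$, which is at most $1$ when $C$ is large.
Then $\chi\ell=1/4$ and $\Lambda=2\Psi_A(\lambda)+256\sqrt{\lambda/(a\gamma)}$.
In both cases $\Lambda\le256a^{-1/2}r$.
Since $\alpha=32/T$, a sufficiently large $C$ in \eqref{eq:T} ensures
\begin{equation}\label{eq:conditions}
\begin{gathered}
\alpha\le\frac14,\qquad \chi\ell\le\frac14,\qquad \chi\nu\le\frac1{64},\qquad
\frac{16T\alpha^2K\nu_0}{\gamma}\le\frac12,\\
\frac{\tau\Lambda}{2}=\frac{4\alpha K\Lambda}{a}\Big(2+\frac{770\alpha\nu}{\gamma}\Big)\Delta\le\Delta .
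\end{gathered}
\end{equation}

\emph{Step 2: a nonnegative potential.}
Let $\xi_k=\hat g_k-g_k$ and
\[
V_n=\delta_n+\phi_n(w^*)+\Delta+\frac14\Big(\delta_0+\sum_{k<n}X_k\Big)+\chi\sum_{k<n}\theta_k^2\norm{\xi_k}^2 .
\]
We have $\hat g_k\hat g_k^\top\preceq2g_kg_k^\top+2\xi_k\xi_k^\top$.
So the log-determinant in Lemma~\ref{lem:regret} is at most
$\mathcal L(q\sum_{k<n}\theta_k^2g_kg_k^\top)+q\sum_{k<n}\theta_k^2\norm{\xi_k}^2$.
Lemmas~\ref{lem:regret} and~\ref{lem:logdet}, together with \eqref{eq:conditions}, now give
\begin{equation}\label{eq:Vlower}
V_n\ge\delta_n+\frac\gamma2\norm{v_n-w^*}^2\ge0 .
\end{equation}

\emph{Step 3: drift.}
Suppose $V_k\le K\Delta$.
Then $\delta_k\le b/2$, so Lemma~\ref{lem:step} applies.
We claim that
\begin{equation}\label{eq:drift}
\E_kV_{k+1}\le V_k-\frac\alpha4\delta_k+\frac{\Delta}{2T}.
\end{equation}
This is immediate if $\nu=\nu_0=0$.
Otherwise $f$ is $\gamma$-strongly convex, and \eqref{eq:Vlower} gives
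$\norm{w_k-w^*}^2+\norm{v_k-w^*}^2\le2K\Delta/\gamma$.
In particular, $\norm{v_k-w_k}^2\le4K\Delta/\gamma$.
By the choice of $b$ and \eqref{eq:conditions},
\begin{align*}
\frac{\alpha\nu P_k}{b}\Big(3\norm{v_k-w_k}^2+\frac{\norm{v_k-w^*}^2}{64}\Big)&\le\frac{770\alpha\nu K\Delta}{64\gamma b}P_k\le\frac{P_k}{64},\\
\alpha\sqrt{\nu_0P_k}\,\norm{v_k-w^*}&\le\frac{P_k}{32}+\frac{16\alpha^2\nu_0K\Delta}{\gamma}\le\frac{P_k}{32}+\frac{\Delta}{2T},\\
\chi\,\E_k[\theta_k^2\norm{\xi_k}^2]&\le\chi\nu\bar\theta_kP_k\le\frac{\bar\theta_kP_k}{64}.
\end{align*}
The noise terms therefore contribute at most $\bar\theta_kP_k/16+\Delta/(2T)$ to the drift.
The terms in $X_k$ contribute $-\frac14\E_kX_k\le-\bar\theta_kP_k/16$.
This proves \eqref{eq:drift}.

\emph{Step 4: stopping.}
Let $N$ be the first $k<T$ with $V_k>K\Delta$, and let $N=T$ if there is none.
Summing \eqref{eq:drift} up to this bounded stopping time gives
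\[
\E\Big[\one_G\Big(V_N+\frac\alpha4\sum_{k<N}\delta_k\Big)\Big]
\le\E[\one_GV_0]+\frac\Delta2\le\Big(\frac54+1+1+\frac12\Big)\Delta<4\Delta .
\]
Set $G'=G\cap\{N=T\}$.
On $G\setminus G'$ we have $V_N>K\Delta$, so $\Prob(G\setminus G')\le4/K$.
On $G'$, convexity and $\alpha T/4=8$ give $\frac\alpha4\sum_{k<T}\delta_k\ge8(f(\bar w)-f^*)$, which proves the error bound.
In the deterministic case the display gives $V_N<4\Delta\le K\Delta$, so $N=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
In phase $j=0,\dots,J-1$, let $w_0=v_0$ be the previous output, or the initial point if $j=0$.
Use $\gamma=\mu$ and the error level $\Delta_j=2^{-j}\Delta$.
Take the smallest integer $T$ allowed by \eqref{eq:T}, and the corresponding $b$.
Strong convexity gives $\frac\mu2\norm{v_0-w^*}^2\le\delta_0$.
Hence Proposition~\ref{prop:phase} applies inductively, starting from the whole sample space.
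It gives an event of probability at least $1-4J/K=1-p$ on which the expected final error is at most $2^{-J}\Delta\le\epsilon$.
The number of iterations is $JT$, which is \eqref{eq:main}.
If $\nu=\nu_0=0$, the minimizer in \eqref{eq:N} gives $T=O(1+K\cN_A(\mu))$.
The deterministic claim follows from the last sentence of the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Index the phases by $i=J,J-1,\dots,1$.
In phase $i$, let $w_0$ be the previous output (the initial point if $i=J$), and let $v_0$ be the initial point.
Use
\[
\Delta_i=2^i\epsilon,\qquad\gamma_i=\Delta_i/R^2,\qquad K_i=8i^2/p .
\]
Then $\Delta_J\ge\Delta$ and $\frac{\gamma_i}2\norm{v_0-w^*}^2\le\Delta_i$.
Proposition~\ref{prop:phase} applies inductively with $T_i=O(1+K_i\cN_A(\gamma_i))$.
The excluded probability is at most $\sum_i4/K_i\le p$, and the final error level is $\Delta_1/2=\epsilon$.
The power-law bound follows from Lemma~\ref{lem:spectra}(ii), since $\sum_ii^22^{-i/(2+s)}<\infty$.
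In the deterministic case, take $K_i=4$.
\end{proof}

\subsection{Specializations: Proofs}

Corollary~\ref{cor:exact} is the deterministic case of Theorem~\ref{thm:sc} with $m(y)=y$.

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Let $\varsigma=(\rho-1)/B$ and $g=\nabla f(y)$.
By \eqref{eq:sgc}, the batch average is unbiased, and $\E\norm{\hat g-g}^2\le\varsigma\norm g^2$.
Take $m(y)=y-\eta\hat g$ with $\eta=1/((1+\varsigma)L)$.
Smoothness gives
\[
P(y)\ge\eta\norm g^2-\tfrac12L\eta^2(1+\varsigma)\norm g^2=\tfrac\eta2\norm g^2 .
\]
So $I/\eta$ is a progress matrix, and \eqref{eq:noise} holds with $\nu=2\varsigma(1+\varsigma)L$ and $\nu_0=0$.

For $B=1$, apply Theorem~\ref{thm:sc} with this progress matrix and $\lambda=\rho L$.
Then $r=0$ and $\lambda+\nu\le2\rho^2L$.
For $B\ge\rho$, apply it with $A$ and the minimizer in \eqref{eq:N}, using $\nu\le4\rho L/B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moreau}]
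We run stochastic AGD on the proximal subproblem.
The calculation is the usual one under strong growth with an additive term \cite{vsb}, and we include it for completeness.

Let $\Phi(u)=f(u)+\norm{u-y}^2/(2t)$, with minimizer $\bar u$, and let $g=\nabla F(y)=(y-\bar u)/t$.
The function $\Phi$ is $(1/t)$-strongly convex and $2L$-smooth.
Since $\norm{u-\bar u}\le t\norm{\nabla\Phi(u)}$,
\[
\norm{\nabla f(u)}\le\norm{\nabla\Phi(u)}+\norm{u-y}/t\le2\norm{\nabla\Phi(u)}+\norm g .
\]
A batch of $\lceil16\rho\rceil$ stochastic gradients therefore gives an unbiased estimate $\tilde g$ of $\nabla\Phi(u)$ with
\[
\E\norm{\tilde g}^2\le2\norm{\nabla\Phi(u)}^2+\norm g^2/8 .
\]

Within this proof, set $\alpha=1/(4n)$ and $\eta=1/(4L)$.
Starting from $x=v=y$, iterate
\[
u=\frac{x+\alpha v}{1+\alpha},\qquad x^+=u-\eta\tilde g,\qquad v^+=(1-\alpha)v+\alpha u-\alpha t\tilde g .
\]
Smoothness, convexity of the squared norm, and $\alpha(v-u)=u-x$ give
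\begin{align*}
\E\Phi(x^+)&\le\Phi(u)-\eta\norm{\nabla\Phi(u)}^2+L\eta^2\E\norm{\tilde g}^2,\\
\E\frac{\norm{v^+-\bar u}^2}{2t}&\le\frac{(1-\alpha)\norm{v-\bar u}^2+\alpha\norm{u-\bar u}^2}{2t}+\frac{\alpha^2t}{2}\E\norm{\tilde g}^2\\
&\qquad+\ip{\nabla\Phi(u),(1-\alpha)(x-u)+\alpha(\bar u-u)}.
\end{align*}
By strong convexity, the inner product is at most
$(1-\alpha)\Phi(x)+\alpha\Phi(\bar u)-\Phi(u)-\alpha\norm{u-\bar u}^2/(2t)$.
Let $\mathcal E=\Phi(x)-\Phi(\bar u)+\norm{v-\bar u}^2/(2t)$.
Since $L\eta^2+\alpha^2t/2\le1/(8L)$, adding the two inequalities gives
\[
\E\mathcal E^+\le(1-\alpha)\mathcal E+\norm g^2/(64L).
\]
Initially $\mathcal E\le\frac32Lt^2\norm g^2$.
After $k$ steps, $\hat g=(y-v)/t$ therefore satisfies
\[
\E\norm{\hat g-g}^2\le\frac{2\,\E\mathcal E}{t}\le\Big(3n^2e^{-k/(4n)}+\frac1{8n}\Big)\norm g^2 .
\]
Take $k=\lceil4n\log(8n^3)\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
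If $\cN>\kappa$, the case $B=1$ of Corollary~\ref{cor:batch} already gives the bound.
Otherwise, let $n=(\kappa/\cN)^{1/3}\in[1,\sqrt\kappa]$, so that $t\le1/\mu$.

By standard properties of Moreau envelopes, $F\le f$, and $F$ has the same minimizer and minimum as $f$.
It is $(1/t)$-smooth and strongly convex with constant $\mu/(1+t\mu)\ge\mu/2$.
It also inherits the smoothness matrix $A$.
Indeed, if $\bar u$ is the proximal point of $y$, then $\nabla F(y)=\nabla f(\bar u)$, and for every $e$,
\[
F(y+e)\le f(\bar u+e)+\frac{\norm{\bar u-y}^2}{2t}\le F(y)+\ip{\nabla F(y),e}+\frac12\norm e_A^2 .
\]

Use the estimator of Lemma~\ref{lem:moreau} and the update $m(y)=y-t\hat g$.
With $g=\nabla F(y)$, smoothness gives
\[
\E F(m(y))\le F(y)-\frac t2\norm g^2+\frac t2\E\norm{\hat g-g}^2\le F(y)-\frac t4\norm g^2 .
\]
Hence \eqref{eq:progress} and \eqref{eq:noise} hold for $F$ with $\nu=\nu_0=2/(nt)=2L/n^3=2\mu\cN$.

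Apply Theorem~\ref{thm:sc} to $F$ with accuracy $\epsilon/(2\kappa)$.
This accuracy suffices because $f(w)-f^*\le\frac L2\norm{w-w^*}^2\le2\kappa(F(w)-f^*)$.
Since $\cN_A(\mu/2)\le\sqrt2\,\cN_A(\mu)$, the bracket in \eqref{eq:main} is $O(K\cN)$.
The number of iterations is therefore $O(\cN p^{-1}\log^2(\kappa\Delta/\epsilon))$.
Each iteration uses $O(\rho n\log(2n))$ stochastic gradients, and $n\cN=\kappa^{1/3}\cN^{2/3}$.
\end{proof}

\section{Comparison to Existing Rates: Proofs}

\begin{proof}[Proof of Example~\ref{ex:linear}]
Smoothness of $\varphi$ gives $\cD(u,w)\le\frac12\E(x^\top(u-w))^2$.
So $A=\E[xx^\top]$ is a smoothness matrix, and $\tr A\le L_{\max}$.
Apply Lemma~\ref{lem:spectra}(ii) with $s=1$, and then Corollary~\ref{cor:exact} or Theorem~\ref{thm:cvx} with $m(y)=y$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:decay}]
Increasing the eigenvalues of a smoothness matrix gives another one, so we may assume that the eigenvalue bounds are equalities.
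In the first case, Lemma~\ref{lem:spectra}(ii) and (iii) give $\cN=O(\kappa^{1/(2+s)})$.
The exponent in Corollary~\ref{cor:samples} is then $\frac13+\frac{2}{3(2+s)}=\frac{s+4}{3s+6}$.
In the second case, $\Psi_A(2\mu)\le\sum_{i\ge1}\max\{\log\kappa-i,0\}\le\frac12\log^2\kappa$, so $\cN=O(1+\log^2\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
At most $r_*$ eigenvalues exceed $\lambda=\mu(r_*+1)^2$.
This choice in \eqref{eq:N} gives $\cN_A(\mu)\le r_*\log(\lambda_1/\mu)+r_*+1$, which proves the first claim.

Work in an eigenbasis of $A$.
Let $c=\mu(r_*^2-1)/4$ and
\[
f(x)=\frac\mu2\norm x^2+\frac c2\Big[(1-x_1)^2+\sum_{i=1}^{r_*-1}(x_i-x_{i+1})^2\Big],
\qquad m(y)=y-A^{-1}\nabla f(y).
\]
On the first $r_*$ coordinates, the Hessian is at most $(\mu+4c)I=\mu r_*^2I$.
On the remaining coordinates it equals $\mu I$.
Thus $A$ is a smoothness matrix, and the smoothness inequality at $m(y)$ shows that it is also a progress matrix.

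If $y$ is supported on the first $k$ coordinates, then $\nabla f(y)$ and $m(y)$ are supported on the first $k+1$.
So after $k\le r_*/8-1$ calls, coordinate $k+1$ of the output $w$ is zero.
The first $k+1$ differences in the bracket then sum to $1$, and Cauchy--Schwarz gives
\[
f(w)\ge\frac{c}{2(k+1)}\ge\mu\Big(r_*-\frac1{r_*}\Big).
\]
The vector with ones in the first $r_*$ coordinates and zeros elsewhere shows that $f^*\le\mu r_*/2$.
Hence $f(w)-f^*\ge\mu r_*/4$, while $f(0)-f^*\le c/2\le\mu r_*^2/8$.
\end{proof}

\end{document}
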